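\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ip}{\mathcal{I}_p}
\newcommand{\It}{\mathcal{I}_t}
\newcommand{\LJ}{\mathcal{L}_{\mathrm{joint}}}
\newcommand{\LW}{\mathcal{L}_{\mathrm{semi}}}
\newcommand{\LS}{\mathcal{L}_{S}}

\begin{document}
\title{One Bit at a Time: A Short Proof of the Entropy-Aware Generalization Bound in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Xu, Zeng, Wang and Liu bound a generalization gap in Federated Learning (FL) by the entropies of the data sources and the VC dimension of the loss class. Their proof imports its hardest step, a VC inequality without a logarithmic factor, which is normally derived from a packing theorem and Dudley's entropy integral. We give a complete proof that needs neither. It reveals the coordinates of one maximizer in order of conditional entropy and sums the resulting martingale increments. The unspecified constant of the theorem becomes $8$. The statement also needs one correction: for arbitrary aggregation weights it is false as printed, and we give a counterexample. We prove it for all weights with the effective sample size in place of the total sample size. We obtain the printed inequality itself whenever the weights are proportional to the local sample sizes, and also, for all weights, whenever its total-loss term is at least twice the bound on the loss.
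\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) fits one model to data that remain with many clients~\cite{mcmahan}. The local distributions differ, and some clients never join the training, so the usual test error does not describe everything asked of the model~\cite{yuan,hu}. Wu et al.~\cite{wu} address this by weighting each loss with the self-information of its outcome. Their main result~\cite[Theorem~1]{wu} bounds the gap between this weighted risk and the training error.

Their proof first compares the weighted risk with the ordinary risk. It then quotes from~\cite{hu} a uniform convergence bound of order $\sqrt{d/n}$, for VC dimension $d$ and $n$ samples. Most of the difficulty lies in this quotation. Counting patterns and taking a union bound gives only $\sqrt{d\log(en/d)/n}$, and the standard way to remove the logarithm constructs covers of the class at every scale. We therefore ask: \textbf{Can the entropy-aware bound be proved directly, without covering the hypothesis class?}

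\textbf{Motivation.} To bound an expected maximum it suffices to understand one random object, the maximizer. After symmetrization, this is a string of bits determined by random signs. Suppose that we reveal its bits one at a time, always choosing the most uncertain. The entropy of the next bit then bounds the variance of every hidden bit, while the entropy of the revealed bits bounds what we have learned about the signs. Both are controlled by counting patterns, and this is enough to give the rate $\sqrt{d/n}$.

\textbf{Contributions.} We obtain the following results.
\begin{itemize}
\item We give a short proof of the entropy-aware bound, including its uniform convergence step, with constant $c=8$. Beyond elementary probability, it uses only the Sauer--Shelah lemma and McDiarmid's inequality.
\item We show that the printed statement cannot hold for all weights, and we prove a corrected statement that does. The two coincide for weights proportional to the sample sizes. We also show that for common losses the printed inequality holds on every sample and for all weights.
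\item We derive the two client selection bounds of~\cite{wu} in a few lines, for any proper subset of the clients.
\end{itemize}

\section{Related Work}
The risks studied here, and the comparison of the joint, semi-empirical and ordinary risks, come from~\cite{wu}. We keep that decomposition and shorten its estimates. The sampling step in~\cite{wu} is attributed to Hu et al.~\cite{hu}, who work with equal local sample sizes, but it is restated for arbitrary weights and sizes. This restatement is the source of the error that we correct.

Uniform convergence for VC classes goes back to~\cite{vc}. The optimal rate is obtained by chaining with the covering estimates of Dudley~\cite{dudley} or Haussler~\cite{haussler}. See~\cite{alon} for a recent account and extension, \cite{hanneke} for a new proof of a packing bound, and~\cite{zhang} for a fully explicit version of the chaining calculation. Baraud~\cite{baraud} works with level sets, as we do, and avoids covering numbers at the price of a logarithm. Our argument uses no covering numbers and loses no logarithm.

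The closest methods are information-theoretic forms of chaining. Asadi, Abbe and Verd\'u~\cite{asadi} bound the links of a chain by mutual information. Zhou, Tian and Liu~\cite{zhou} allow stochastic chains and recover the VC rate, but do so by quoting a covering bound. Zou~\cite{zou} treats partial concept classes through conditional means of the maximizer, along a filtration generated by covers. Our telescoping sum belongs to this family. The difference is that its filtration consists of the maximizer's own coordinates, so no approximation theorem is needed to build it.

The individual estimates also have precedents. Bounding selection bias by information is due to Russo and Zou~\cite{russo}; see also~\cite{xu}. Haussler, Kearns and Schapire~\cite{hks} control prediction of a random concept by information gain and the Sauer--Shelah lemma, and conditional variances of coordinates are central to~\cite{haussler}. Conditioning on coordinates while tracking entropy is the idea of the pinning lemma~\cite{montanari,rt}. We have not found our combination of these ideas in earlier work.

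\section{Theoretical Framework}
This section fixes the setting of~\cite{wu} and states the results. All proofs are in the appendix.

\subsection{Preliminaries}
Let $\Ip$ be a set of $M$ participating clients. Client $i$ has a data source $Z_i$ with mass function $P_{Z_i}$ on a countable space $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$. The tuple $Z^{\Ip}=(Z_i)_{i\in\Ip}$ has mass function $P_{Z^{\Ip}}$ and finite entropy $H(Z^{\Ip})$. Logarithms are natural, and $0\log(1/0)=0$. Client $i$ holds a set $S_i=\{s_i^j\}_{j=1}^{n_i}$ of $n_i\ge1$ i.i.d.\ samples from $P_{Z_i}$, and has a fixed weight $\alpha_i\ge0$, where $\sum_i\alpha_i=1$.

For $h$ in the hypothesis class $\mathcal{H}$ and $z=(x,y)$, write $\ell(h,z)=\ell(h(x),y)\in[0,b]$. Let $d=VC(\mathcal{G})<\infty$, where $\mathcal{G}=\{\ell(h,\cdot):h\in\mathcal{H}\}$. We use only that, for each fixed $r$, the sets $\{z:\ell(h,z)>r\}$ form a class of VC dimension at most $d$. This holds for binary losses. It holds for real losses whether $VC(\mathcal{G})$ means the pseudo-dimension or the VC dimension of all level sets.

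\begin{definition}[Ordinary and empirical risks]
\[
R(h)=\sum_i\alpha_i\E\,\ell(h,Z_i),\quad
\LS(h)=\sum_i\frac{\alpha_i}{n_i}\sum_{j=1}^{n_i}\ell(h,s_i^j).
\]
\end{definition}

\begin{definition}[Self-information weighted risks~\cite{wu}]
The joint and semi-empirical risks, written $\mathcal{L}_{Z^{\Ip}}$ and $\mathcal{L}_{Z_{\Ip}}$ in~\cite{wu}, are
\begin{align*}
\LJ(h)&=\sum_i\alpha_i\E\Big[\ell(h,Z_i)\log\frac{1}{P_{Z^{\Ip}}(Z^{\Ip})}\Big],\\
\LW(h)&=\sum_i\alpha_i\E\Big[\ell(h,Z_i)\log\frac{1}{P_{Z_i}(Z_i)}\Big].
\end{align*}
\end{definition}

Let $\hat h$ minimize $\LS$ and let $h'$ maximize $|\LW-R|$ over $\mathcal{H}$. As in~\cite{wu}, both are assumed to exist. Ties may be broken arbitrarily. Put
\[
D=bH(Z^{\Ip})-b\sum_i\alpha_iH(Z_i),\qquad
\cE=\sum_{z\in\mathcal{Z}}\ell(h',z).
\]

\begin{definition}[Total and effective sample sizes]
\[
n=\sum_i n_i,\qquad n_\alpha=\Big(\sum_i\frac{\alpha_i^2}{n_i}\Big)^{-1}.
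\]
By Cauchy--Schwarz, $n_\alpha\le n$, with equality exactly when $\alpha_i=n_i/n$ for all $i$.
\end{definition}

\subsection{Federated Generalization}
The clients are independent in~\cite{wu}. We need this only for their samples.

\begin{assumption}[Independent sampling]\label{as}
The training sets $S_i$, $i\in\Ip$, are mutually independent.
\end{assumption}

Theorem~1 of~\cite{wu} asserts that, for a constant $c$ and with probability at least $1-\delta$,
\begin{equation}\label{printed}
\begin{aligned}
&|\LJ(\hat h)-\LS(\hat h)|\\
&\qquad\le D+\cE+cb\sqrt{\frac dn}+b\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{aligned}
\end{equation}
We prove it in the following form.

\begin{theorem}[Entropy-aware generalization gap]\label{main}
Let the weights be arbitrary and let $\delta\in(0,1)$. Under Assumption~\ref{as}, with probability at least $1-\delta$,
\begin{equation}\label{bound}
\begin{aligned}
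&|\LJ(\hat h)-\LS(\hat h)|\\
&\qquad\le D+\cE+8b\sqrt{\frac{d}{n_\alpha}}+b\sqrt{\frac{\log(1/\delta)}{2n_\alpha}}.
\end{aligned}
\end{equation}
If $\cE\ge2b$, the left side is at most $D+\cE$ for every sample.
\end{theorem}

\begin{remark}
Thus \eqref{printed} holds with $c=8$ if $\alpha_i=n_i/n$, and it holds for all weights if $\cE\ge2b$. The latter condition is mild, because $\cE$ is an unnormalized sum. If $\ell$ is a metric on $\mathcal{Y}$ of diameter $b$, such as the $0$--$1$ loss, the triangle inequality gives $\sum_y\ell(h'(x),y)\ge b$ for every $x$. Then $\cE\ge2b$ as soon as $|\mathcal{X}|\ge2$.
\end{remark}

Outside these two cases, some correction to \eqref{printed} is unavoidable.

\begin{proposition}[Failure for arbitrary weights]\label{counter}
There are two independent sources, positive weights, a loss bounded by $1$ and a class of two hypotheses with the following property. For every $c$ there are sample sizes for which \eqref{printed}, with $\delta=1/2$, fails with probability greater than $1/2$.
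\end{proposition}

\begin{remark}
A client with a tiny weight and many samples makes $n$ large but barely affects training. The effective sample size discounts such a client.
\end{remark}

We next consider client selection. Let $\It\subseteq\Ip$ contain $K\ge1$ clients. Define $\LW^t$, $\mathcal{L}_{S_t}$, $\hat h_t$, $h'_t$ and $\cE_t$ as above, using weight $1/K$ on each client of $\It$. In $\LJ$, use weight $1/M$ on each client of $\Ip$.

\begin{theorem}[Gaps under client selection]\label{select}
If $K<M$, then for every sample
\begin{align*}
|\LJ(\hat h_t)-\LW^t(\hat h_t)|&\le bH(Z^{\Ip}),\\
|\LJ(\hat h_t)-\mathcal{L}_{S_t}(\hat h_t)|&\le\max\{bH(Z^{\Ip}),\cE_t\}.
\end{align*}
\end{theorem}

\begin{remark}
Theorems~2 and~3 of~\cite{wu} bound these two gaps by $b(3-\frac{2K}{M}-\frac1K)H(Z^{\Ip})$ plus nonnegative terms, which include $\cE_t$ in the second case. For $K<M$ we have $2K(M-K)\ge2(M-1)\ge M$, so $3-\frac{2K}{M}-\frac1K\ge1$. Both theorems therefore follow as printed. For $K=M$, subadditivity of entropy gives $D\le b(1-\frac1M)H(Z^{\Ip})$. They then follow from \eqref{joint} below and Theorem~\ref{main}, with $n_\alpha$ in place of $n$.
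\end{remark}

\section{Methods}
\subsection{Maximum Entropy Ordering}
The main step, Lemma~\ref{key}, bounds the correlation between random signs and the binary vector of a VC class that fits them best. It has three parts.
\begin{itemize}
\item \textbf{(Order the bits):} List the coordinates of the maximizer so that each has the largest entropy given its predecessors.
\item \textbf{(Follow two martingales):} Take conditional means of the maximizer and of the signs as the bits are revealed. Their correlation is the sum of the correlations of their increments.
\item \textbf{(Add the entropies):} This sum is at most $\sum_m \Delta_m/\sqrt m$, where $\Delta_m$ is the conditional entropy of bit $m$. By the Sauer--Shelah lemma, the partial sums of the $\Delta_m$ grow at most like $d\log(em/d)$, and the series is at most $4\sqrt d$.
\end{itemize}

\subsection{Comparison with the Standard Proof}
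Once its quoted inequality is proved in the standard way, the argument of~\cite{wu} uses McDiarmid's inequality, symmetrization and the Sauer--Shelah lemma, as ours does. It also needs a packing theorem for VC classes, nets at all dyadic radii, a maximal inequality for the links between nets, and an estimate of the entropy integral. Lemma~\ref{key} replaces those four steps with one finite computation, in which unequal weights require no extra work. In addition, the minimality of $\hat h$ settles one side of the absolute value in a line, so only a one-sided supremum has to be estimated.

\section{Conclusion}
The entropy-aware generalization bound of~\cite{wu} follows from two pointwise inequalities, concentration, and a greedy ordering of the bits of a maximizer. The proof gives an explicit constant and covers all aggregation weights, once the sample size is counted according to those weights. The corrected bound also shows a cost that \eqref{printed} omits: moving weight to a client of high entropy lowers $D$, but it can lower $n_\alpha$ as well. How best to balance these two effects is a question for further work.

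\appendix
We use two classical results.

\emph{Sauer--Shelah lemma}~\cite{sauer,shelah}. A subset of $\{0,1\}^m$ of VC dimension at most $d$, where $1\le d\le m$, has at most $\sum_{k\le d}\binom mk\le(em/d)^d$ elements.

\emph{McDiarmid's inequality}~\cite{mcdiarmid}. Let $\Phi$ be a function of independent variables that changes by at most $c_k$ when only the $k$-th variable changes. With probability at least $1-\delta$,
\[
\Phi\le\E\Phi+\Big(\tfrac12\log(1/\delta)\sum\nolimits_kc_k^2\Big)^{1/2}.
\]

\subsection{Proof of Theorem~\ref{main}}
Throughout, $\sigma$ is uniform on $\{-1,1\}^n$ and independent of the data, and $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}[Weighted Rademacher average]\label{key}
Let $\mathcal{C}\subseteq\{0,1\}^n$ be nonempty with VC dimension at most $d$. For every $a\in\mathbb{R}^n$,
\[
\E\max_{v\in\mathcal{C}}\sum_{k=1}^na_k\sigma_kv_k\le4\sqrt d\,\|a\|.
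\]
\end{lemma}

\begin{proof}
If $d=0$, then $\mathcal{C}$ is a single vector and the left side is zero. So let $d\ge1$ and, by scaling, $\|a\|=1$. Fix a maximizer $B=B(\sigma)\in\mathcal{C}$ and put $U=(a_kB_k)_{k\le n}$. We must bound $\E\langle U,\sigma\rangle$.

Write $B_{\le m}=(B_1,\dots,B_m)$. Renumber the coordinates successively so that $k=m$ maximizes $H(B_k\mid B_{\le m-1})$ over all $k$. These conditional entropies are numbers, so the order does not depend on $\sigma$. Define
\begin{align*}
U^{(m)}&=\E[U\mid B_{\le m}],& u_m&=\E\|U-U^{(m)}\|^2,\\
\sigma^{(m)}&=\E[\sigma\mid B_{\le m}],& t_m&=\E\|\sigma^{(m)}\|^2,
\end{align*}
and $\eta_m=H(B_{\le m})$. Note that $\eta_0=t_0=u_n=0$.

Since $\log(1/x)\ge1-x$, a bit of mean $p$ has entropy at least $2p(1-p)$, which is twice its variance. By the choice of order,
\begin{equation}\label{var}
u_{m-1}=\sum_ka_k^2\,\E\operatorname{Var}(B_k\mid B_{\le m-1})
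\le\frac{\eta_m-\eta_{m-1}}2.
\end{equation}
Next, let $A$ be an event of positive probability and let $\mu=\E[\sigma\mid A]$. Jensen's inequality and $\cosh x\le e^{x^2/2}$ give
\[
e^{\|\mu\|^2}\le\E[e^{\langle\mu,\sigma\rangle}\mid A]\le e^{\|\mu\|^2/2}/\Pr(A),
\]
so $\|\mu\|^2\le2\log(1/\Pr(A))$. Averaging over the events that fix the value of $B_{\le m}$ yields
\begin{equation}\label{info}
t_m\le2\eta_m.
\end{equation}

Martingale increments at different times are orthogonal, and $U^{(n)}=U$, $\sigma^{(0)}=0$. Using $\langle x,y\rangle\le\sqrt m\|x\|^2+\|y\|^2/(4\sqrt m)$ in the $m$-th term, we get
\begin{align*}
\E\langle U,\sigma\rangle
&=\sum_{m=1}^n\E\big\langle U^{(m)}-U^{(m-1)},\sigma^{(m)}-\sigma^{(m-1)}\big\rangle\\
&\le\sum_{m=1}^n\sqrt m\,(u_{m-1}-u_m)+\sum_{m=1}^n\frac{t_m-t_{m-1}}{4\sqrt m}.
\end{align*}
The first sum equals $\sum_m(\sqrt m-\sqrt{m-1})u_{m-1}$, which is at most $\sum_mu_{m-1}/\sqrt m$. Hence \eqref{var} gives
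\begin{equation}\label{sum}
\E\langle U,\sigma\rangle\le\sum_{m=1}^n\frac{x_m-x_{m-1}}{\sqrt m},
\qquad x_m:=\frac{\eta_m}2+\frac{t_m}4.
\end{equation}

Let $\psi(m)=\int_0^m\min\{1,d/s\}\,\mathrm{d}s$. This equals $m$ for $m\le d$ and $d\log(em/d)$ for $m\ge d$. By the Sauer--Shelah lemma, $B_{\le m}$ takes at most $e^{\psi(m)}$ values. With \eqref{info}, this gives $x_m\le\eta_m\le\psi(m)$. In \eqref{sum} we have $x_0=\psi(0)=0$, and every other $x_m$ has a positive total coefficient. We may therefore replace $x_m$ by $\psi(m)$:
\begin{align*}
\E\langle U,\sigma\rangle
&\le\sum_{m=1}^n\frac{\psi(m)-\psi(m-1)}{\sqrt m}\\
&\le\int_0^\infty\frac{\min\{1,d/s\}}{\sqrt s}\,\mathrm{d}s=4\sqrt d.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Comparing the risks.} A joint probability is at most each of its marginals. The logarithm below is thus nonnegative, and $0\le\ell\le b$ gives, for every $h$,
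\begin{equation}\label{joint}
\begin{aligned}
&\LJ(h)-\LW(h)\\
&\quad=\sum_i\alpha_i\E\Big[\ell(h,Z_i)\log\frac{P_{Z_i}(Z_i)}{P_{Z^{\Ip}}(Z^{\Ip})}\Big]\in[0,D].
\end{aligned}
\end{equation}
The function $\varphi(p)=p\log(1/p)-p$ satisfies $-p\le\varphi(p)\le e^{-2}$ on $[0,1]$, with its maximum at $p=e^{-2}$. Therefore
\[
\LW(h')-R(h')=\sum_i\alpha_i\sum_z\varphi(P_{Z_i}(z))\,\ell(h',z)
\]
lies between $-R(h')$ and $e^{-2}\cE$. Since $R(h')\le\min\{b,\cE\}$, the definition of $h'$ gives, for every $h$,
\[
|\LW(h)-R(h)|\le\kappa:=\max\big\{\min\{b,\cE\},e^{-2}\cE\big\}\le\cE.
\]
Put $\Phi=\sup_h(R(h)-\LS(h))$. The two estimates above give the first of the following inequalities. The second holds because $\LJ\ge0$ and $\hat h$ minimizes $\LS$:
\begin{equation}\label{sides}
\begin{aligned}
\LJ(\hat h)-\LS(\hat h)&\le D+\kappa+\Phi,\\
\LS(\hat h)-\LJ(\hat h)&\le\LS(h')\le\cE.
\end{aligned}
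\end{equation}
If $\cE\ge2b$, then $\kappa\le\cE/2$ and $\Phi\le b\le\cE/2$. This proves the last assertion of the theorem.

\emph{Bounding $\Phi$.} List all samples as $s_1,\dots,s_n$, and put $a_k=\alpha_i/n_i$ when $s_k$ belongs to client $i$. Then $\|a\|^2=1/n_\alpha$. Let $(s'_k)$ be an independent copy of $(s_k)$. We apply Jensen's inequality and then exchange $s_k$ with $s_k'$ whenever $\sigma_k=-1$, which preserves the joint law:
\begin{align*}
\E\Phi&\le\E\sup_h\sum_ka_k\big(\ell(h,s_k')-\ell(h,s_k)\big)\\
&=\E\sup_h\sum_ka_k\sigma_k\big(\ell(h,s_k')-\ell(h,s_k)\big)\\
&\le2\,\E\sup_h\sum_ka_k\sigma_k\ell(h,s_k)\\
&\stackrel{\text{(a)}}{\le}2\,\E\int_0^b\sup_h\sum_ka_k\sigma_k\mathbf{1}\{\ell(h,s_k)>r\}\,\mathrm{d}r\\
&\stackrel{\text{(b)}}{\le}8b\sqrt{d/n_\alpha}.
\end{align*}
Here (a) uses $\ell=\int_0^b\mathbf{1}\{\ell>r\}\,\mathrm{d}r$, and (b) is Lemma~\ref{key} with the sample and $r$ fixed. (The integrand is measurable: the thresholds $r$ at which a given pattern occurs form a union of nondegenerate intervals.)

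Changing $s_k$ changes $\Phi$ by at most $ba_k$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
\Phi\le8b\sqrt{\frac d{n_\alpha}}+b\sqrt{\frac{\log(1/\delta)}{2n_\alpha}}.
\]
Together with \eqref{sides}, $\kappa\le\cE$ and $D\ge0$, this proves \eqref{bound}.
\end{proof}

\subsection{Proof of Proposition~\ref{counter}}
\begin{proof}
Let $\mathcal{X}$ be a single point, let $\mathcal{Y}=\{1,2\}$, and let $\mathcal{H}=\{h_1,h_2\}$, where $h_y$ predicts $y$. Correct predictions cost $0$, a mistake of $h_1$ costs $1/10$, and a mistake of $h_2$ costs $b=1$. The independent sources $Z_1$ and $Z_2$ produce label $1$ with probabilities $1/e$ and $\varepsilon$, respectively. The weights are $(1-\varepsilon,\varepsilon)$, and $n_1=1$.

As $\varepsilon\to0$,
\begin{align*}
\LW(h_2)-R(h_2)&\to\varphi(1/e)=0,\\
\LW(h_1)-R(h_1)&\to\varphi(1-1/e)/10\ne0,\\
D=\varepsilon H(Z_1)+(1-\varepsilon)H(Z_2)&\to0.
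\end{align*}
Fix $\varepsilon\in(0,1/100)$ so small that $h'=h_1$ is the unique maximizer and $D<1/10$. Then $\cE=1/10$. For any $c$, the right side of \eqref{printed} with $\delta=1/2$ is less than $0.3$ once $n_2$ is large enough.

With probability $1-1/e>1/2$, the only sample of client $1$ has label $2$. In that case $\LS(h_2)\le\varepsilon<(1-\varepsilon)/10\le\LS(h_1)$, so $\hat h=h_2$. By \eqref{joint},
\[
\LJ(\hat h)-\LS(\hat h)\ge\LW(h_2)-\varepsilon\ge\frac{1-\varepsilon}{e}-\varepsilon>0.3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{select}}
\begin{proof}
Since $0\le\ell\le b$ and $H(Z_i)\le H(Z^{\Ip})$, both $\LJ(\hat h_t)$ and $\LW^t(\hat h_t)$ lie in $[0,bH(Z^{\Ip})]$. Also $0\le\mathcal{L}_{S_t}(\hat h_t)\le\mathcal{L}_{S_t}(h_t')\le\cE_t$. Two nonnegative numbers differ by at most the larger of them, which gives both inequalities.
\end{proof}

\begin{thebibliography}{99}
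\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{yuan} H.~Yuan, W.~Morningstar, L.~Ning, and K.~Singhal, ``What do we mean by generalization in federated learning?'' arXiv:2110.14216, 2021.
\bibitem{hu} X.~Hu, S.~Li, and Y.~Liu, ``Generalization bounds for federated learning: Fast rates, unparticipating clients and unbounded losses,'' in \emph{ICLR}, 2023.
\bibitem{wu} Z.~Wu, Z.~Xu, D.~Zeng, Q.~Wang, and J.~Liu, ``Advocating for the silent: Enhancing federated generalization for non-participating clients,'' arXiv:2310.07171, 2023.
\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol.~16, pp.~264--280, 1971.
\bibitem{dudley} R.~M. Dudley, ``Central limit theorems for empirical measures,'' \emph{Ann. Probab.}, vol.~6, pp.~899--929, 1978.
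\bibitem{haussler} D.~Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol.~69, pp.~217--232, 1995.
\bibitem{alon} N.~Alon, S.~Hanneke, S.~Moran, and T.~Waknine, ``Uniform convergence at optimal rate and scale,'' arXiv:2610.24336, 2026.
\bibitem{hanneke} S.~Hanneke and A.~Shaeiri, ``Shattering, stars, and thresholds,'' arXiv:2612.37345, 2026.
\bibitem{zhang} G.~Zhang, ``The optimal sample complexity of pointwise replicable agnostic learning,'' arXiv:2610.25062, 2026.
\bibitem{baraud} Y.~Baraud, ``Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class,'' \emph{Electron. J. Stat.}, vol.~10, pp.~1709--1728, 2016.
\bibitem{asadi} A.~R. Asadi, E.~Abbe, and S.~Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{NeurIPS}, 2018.
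\bibitem{zhou} R.~Zhou, C.~Tian, and T.~Liu, ``Stochastic chaining and strengthened information-theoretic generalization bounds,'' arXiv:2201.12192, 2022.
\bibitem{zou} L.-Y. Zou, ``The optimal sample complexity of agnostic PAC learning for partial concept classes,'' arXiv:2611.27946, 2026.
\bibitem{russo} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{AISTATS}, 2016.
\bibitem{xu} A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{NeurIPS}, 2017.
\bibitem{hks} D.~Haussler, M.~Kearns, and R.~E. Schapire, ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Mach. Learn.}, vol.~14, pp.~83--113, 1994.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, pp.~385--403, 2008.
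\bibitem{rt} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{SODA}, 2012.
\bibitem{sauer} N.~Sauer, ``On the density of families of sets,'' \emph{J. Combin. Theory Ser. A}, vol.~13, pp.~145--147, 1972.
\bibitem{shelah} S.~Shelah, ``A combinatorial problem; stability and order for models and theories in infinitary languages,'' \emph{Pacific J. Math.}, vol.~41, pp.~247--261, 1972.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989, pp.~148--188.
\end{thebibliography}
\end{document}
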